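\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ad}{\bar d}

\begin{document}

\title{Min-Sum Stability in Clustering: A Cube-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stability condition for min-sum clustering introduced by Ben-David and Reyzin~\cite{BR}, under which each point's total distance to any other optimal cluster exceeds $\alpha$ times its total distance to its own. They prove that finding the optimum is NP-hard for $\alpha=2-\epsilon$. The known algorithm, due to Balcan and Liang~\cite{BaL}, needs $\alpha$ to grow linearly in the ratio $\rho$ between the largest and smallest cluster sizes.

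We show that the problem is NP-hard for every constant $\alpha$, and even for $\alpha=n^{1/3-\epsilon}$ on $n$ points. The exponent is optimal. Our hard instances have $\rho\le300\alpha^3$, and we give an exact polynomial time algorithm for $\alpha\ge512\rho^{1/3}$, so the threshold for tractability is $\Theta(\rho^{1/3})$. We also solve $512n^{1/4}$-perturbation resilient instances in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, resilience therefore permits efficient min-sum clustering at a polynomially smaller parameter than stability does.
\end{abstract}

\section{Introduction}

Min-sum clustering asks for a partition of a finite metric space into $k$ clusters that minimizes the sum of the distances within clusters. The problem is NP-hard, but one may hope that it becomes easy when the data has a pronounced cluster structure. Bilu and Linial~\cite{BL} formalize such hopes through \textbf{perturbation resilience}: the optimum should survive any stretching of the distances by factors between $1$ and $\alpha$.

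Algorithms for resilient instances often use only a pointwise consequence of resilience, called \textbf{stability}, which says that every point prefers its own cluster by a factor of $\alpha$. Ben-David and Reyzin~\cite{BR} ask how far this consequence can take us. Their main result is that clustering $(2-\epsilon)$-stable instances is NP-hard, for both the $k$-median and the min-sum objectives.

For $k$-median, their bound cannot be improved unless $\mathrm{P}=\mathrm{NP}$, because the algorithm of Angelidakis, Makarychev, and Makarychev~\cite{AMM,MM} needs only $2$-center stability. For min-sum, a wide gap has remained. The algorithm of Balcan and Liang~\cite{BaL}, which extends to stable instances~\cite{BR}, requires
\begin{equation}\label{eq:BL}
\alpha\ \ge\ 3\,\frac{\max_C|C|}{\min_C|C|-1},
\end{equation}
where $C$ ranges over the optimal clusters. To our knowledge, neither this requirement nor the lower bound of $2-\epsilon$ has been improved, and it was not known whether some constant $\alpha$ suffices for all cluster sizes.

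\subsection{Our results}

We close the gap up to a constant factor. Let $\rho=\max_C|C|/\min_C|C|$.

In Section~\ref{sec:lb} we show that, for every positive integer $\alpha$, min-sum clustering is NP-hard on $\alpha$-min-sum stable instances with $\rho\le300\alpha^3$. In terms of the number of points, the lower bound rises from $2-\epsilon$ to $n^{1/3-\epsilon}$ (Theorem~\ref{thm:hard}). The reduction is deterministic, and every instance it produces has a unique optimum and is stable.

In Section~\ref{sec:alg} we prove a matching upper bound: an optimum can be found in polynomial time whenever $\alpha\ge512\rho^{1/3}$, and in particular whenever $\alpha\ge512n^{1/3}$ (Theorem~\ref{thm:alg}). Thus a dependence on cluster sizes, as in~\eqref{eq:BL}, is unavoidable under stability, and its correct order is the cube root. We have not optimized constants, and~\eqref{eq:BL} remains the better bound when $\rho$ is small.

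Finally, in Section~\ref{sec:res} we solve $512n^{1/4}$-perturbation resilient instances, with no assumption on cluster sizes (Theorem~\ref{thm:res}). Ben-David and Reyzin leave open whether resilient instances can be solved at a much smaller $\alpha$ than stable ones. For the min-sum objective, our results show that they can (Corollary~\ref{cor:sep}).

\subsection{Previous work}

\subsubsection{Stability in clustering}

Awasthi et al.~\cite{ABS} solve $3$-resilient instances of center-based objectives. The constant was lowered to $1+\sqrt2$~\cite{BaL} and then to $2$~\cite{AMM,MM}. These algorithms build a tree and run a dynamic program on it. Ours does so too, although the optimal clusters need not be nodes of our tree. Hardness under resilience itself is known for $k$-center at $2-\epsilon$, assuming $\mathrm{NP}\ne\mathrm{RP}$~\cite{BHW}.

Recently, Ravichandran and Reyzin~\cite{RR} solved sum-of-radii clustering under any constant resilience greater than $1$. They compare the optimum with a solution that merges clusters in one place and splits a cluster in another. Our Lemma~\ref{lem:dissolve} is an exchange argument of the same kind, and its conclusion resembles the weak deletion stability of Awasthi et al.~\cite{ABS2}. The radii used in Section~\ref{sec:res} are modeled on those of Mettu and Plaxton~\cite{MP}.

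\subsubsection{Stability in cut problems}

For Max-Cut, resilience of order $\sqrt{\log n}\log\log n$ suffices in general graphs~\cite{MMV}, and any constant greater than $1$ suffices in metrics~\cite{BDLS}. Metric Max-Cut has the same optimal solutions as min-sum clustering with $k=2$. In this paper $k$ is part of the input.

\section{Notation and preliminaries}\label{sec:prelim}

An instance consists of a set $S$ of $n$ points, a rational metric $d$ on $S$, and an integer $k$ with $1<k<n$. For $A\subseteq S$, let $w(A)$ be the sum of $d(p,q)$ over unordered pairs in $A$. The \textbf{min-sum objective} assigns to a partition $\cP$ the cost $\Phi(\cP)=\sum_{P\in\cP}w(P)$, and we minimize it over partitions into $k$ nonempty parts. We write $\cC$ for an optimal partition and reserve the word \emph{cluster} for its parts.

We use the notation
\[
d(p,A)=\sum_{q\in A}d(p,q),\qquad \ad(p,A)=\frac{d(p,A)}{|A|},\qquad d(A,B)=\sum_{p\in A}d(p,B).
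\]
The diameter of $A$ is $\Delta(A)$, the least distance between a point of $A$ and a point of $B$ is $\gap(A,B)$, and $\ball(x,r)$ is the closed ball of radius $r$ about $x$. For $p\in C\in\cC$ we put $s(p)=d(p,C)$.

\begin{definition}[\cite{BR}]
An instance is \textbf{$\alpha$-min-sum stable} if $\alpha s(p)<d(p,C')$ for every point $p$ and every cluster $C'$ that does not contain $p$.
\end{definition}

\begin{definition}[\cite{BL,BaL}]
An instance is \textbf{$\alpha$-perturbation resilient} if $\cC$ is the unique optimum under every symmetric function $d'$ with $d\le d'\le\alpha d$. The function $d'$ need not be a metric.
\end{definition}

Every $\alpha$-perturbation resilient instance is $\alpha$-min-sum stable~\cite{BR}. Conventions about ties do not affect our results on stability: the hard instances have a unique optimum, and the algorithm needs only one optimum to be stable. Our algorithms receive a rational $\alpha$ with the input.

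Summing the triangle inequality over $A$ gives two bounds that we use throughout:
\begin{equation}\label{eq:tri}
|A|\,d(p,q)\le d(p,A)+d(q,A),\qquad d(p,A)\le|A|\,d(p,q)+d(q,A).
\end{equation}

\section{Lower bounds}\label{sec:lb}

\begin{theorem}\label{thm:hard}
Finding an optimal min-sum clustering is NP-hard on each of the following classes, even when the optimum is unique:
\begin{enumerate}
\item for any fixed integer $\alpha\ge1$, the $\alpha$-min-sum stable instances with $\rho\le300\alpha^3$;
\item for any fixed $0<\epsilon<1/3$, the $n^{1/3-\epsilon}$-min-sum stable instances.
\end{enumerate}
\end{theorem}

The reduction exploits the fact that a point can have a large total distance to a nearby cluster if that cluster has many points. Each vertex of a graph receives a single point and two large blocks of points. The value of $k$ forces $t$ of the vertices to merge their blocks, and each merger drives out the single point next to it. The $t$ expelled points form one cluster, which is cheapest when they correspond to a clique.

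\subsection{The construction}

We reduce from Clique. Take a graph on a set $V$ of $h$ vertices and an integer $t$ with $2\le t\le h$. Number the pairs of vertices $1,2,\dots$, and give the $i$th pair the length
\[
\ell(u,v)=2^{-i-2}+\begin{cases}1&\text{if $uv$ is an edge,}\\ 3/2&\text{otherwise.}\end{cases}
\]
All lengths lie in $[1,2]$. The terms $2^{-i-2}$ have distinct subset sums, all less than $1/4$. So there is a unique $t$-set $K^*\subseteq V$ of least total pairwise length, and it is a clique if the graph has a clique of size $t$.

Let $\alpha$ be a positive integer, and set
\[
a=12\alpha t,\qquad b=288\alpha^3t,\qquad \delta=\frac1{24\alpha^2},\qquad \eta=\frac1{864\alpha^4},\qquad k=2h-t+1.
\]
The \emph{gadget} of a vertex $v$ consists of a point $q_v$ and two \emph{blocks} $A_v$ and $B_v$, with $a$ and $b$ points respectively. The distance is
\begin{itemize}
\item $0$ within a block (we make it positive at the end);
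\item $\eta$ between a point of $A_v$ and a point of $B_v$;
\item $\delta$ between $q_v$ and a point of $A_v\cup B_v$;
\item $\ell(u,v)$ between points in the gadgets of distinct vertices $u$ and $v$.
\end{itemize}
The triangle inequality holds because $\eta\le\delta\le1\le\ell\le2$. We record the identities
\[
\theta:=a\delta=\frac t{2\alpha},\qquad b\delta=a,\qquad b\eta=\frac t{3\alpha},\qquad G:=ab\eta=4t^2.
\]

We identify a set $K\subseteq V$ with $\{q_v:v\in K\}$. For $|K|=t$, let $\cC_K$ be the partition whose parts are
\[
K;\qquad A_v\cup B_v\ \text{ for }v\in K;\qquad A_v\cup\{q_v\}\ \text{ and }\ B_v\ \text{ for }v\notin K.
\]
It has $k$ parts, and
\begin{equation}\label{eq:canon}
\Phi(\cC_K)=tG+(h-t)\theta+w(K).
\end{equation}

\subsection{Stability and optimality}

\begin{lemma}\label{lem:canonstable}
If $C,C'$ are distinct parts of $\cC_K$ and $p\in C$, then $\alpha d(p,C)<d(p,C')$.
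\end{lemma}

\begin{proof}
If $C'$ contains a block from outside the gadget of $p$, then $d(p,C')\ge a$. Otherwise $C'$ is $K$ or lies within the gadget of $p$. Checking these possibilities gives the following bounds.
\[
\begin{array}{l|c|c}
\text{point }p&\alpha d(p,C)\text{ is at most}&d(p,C')\text{ is at least}\\ \hline
p=q_v,\ v\in K&2\alpha t&a=12\alpha t\\
p=q_v,\ v\notin K&\alpha\theta=t/2&t\\
p\in A_v\cup B_v,\ v\in K&\alpha b\eta=t/3&t-1\\
p\in A_v,\ v\notin K&\alpha\delta=1/(24\alpha)&b\eta=t/(3\alpha)\\
p\in B_v,\ v\notin K&0&a\eta
\end{array}
\]
Since $t\ge2$, the first bound in each row is strictly less than the second.
\end{proof}

Call a partition \emph{whole} if it does not divide any block.

\begin{lemma}\label{lem:whole}
Among whole partitions with at most $k$ parts, $\cC_{K^*}$ is the unique cheapest.
\end{lemma}

\begin{proof}
Let $\cP$ be a cheapest such partition, and put $W=\Phi(\cP)-h\theta$. By~\eqref{eq:canon} and $w(K^*)\le t(t-1)$,
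\begin{equation}\label{eq:Wup}
W<tG+t^2.
\end{equation}

Call a part \emph{light} if it contains no block, and let $j$ be the number of light parts. Say that $q_v$ is \emph{at home} if $A_v$ is the only block in its part. Say that it is \emph{misplaced} if it is neither at home nor in a light part, and let $m$ be the number of misplaced points. The total distance from $q_v$ to the blocks in its part is $\theta$ if it is at home, and at least $a\ge\theta+11t$ if it is misplaced. Writing $H$ for the cost of the pairs with both ends in blocks, we obtain
\begin{equation}\label{eq:Wlow}
W\ \ge\ H+11tm+\sum_{L\text{ light}}\bigl(w(L)-\theta|L|\bigr)\ \ge\ H+11tm-jt^2.
\end{equation}
For the last step, note that $\theta|L|\le t^2$ if $|L|\le t$, while $w(L)\ge|L|t/2\ge\theta|L|$ if $|L|>t$.

The $2h$ blocks occupy at most $k-j$ parts, so at least $t-1+j$ pairs of blocks share a part. A pair $\{A_v,B_v\}$ costs $G$, and any other pair costs at least $a^2\ge36G$. If $e$ pairs of the second kind occur, then $H\ge(t-1+j+35e)G$. Now~\eqref{eq:Wup} and~\eqref{eq:Wlow} give
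\[
140et^2+3jt^2+11tm<5t^2.
\]
Hence $e=0$, $j\le1$, and $m<t/2$.

Let $K$ be the set of vertices whose two blocks share a part. Then $H=|K|G$ and $|K|\ge t-1+j$. No point of $K$ is at home, and $|K|\ge t-1>m$, so some point of $K$ lies in a light part. Thus $j=1$ and $|K|\ge t$. If $|K|>t$, then~\eqref{eq:Wlow} gives $W\ge tG+3t^2$, contrary to~\eqref{eq:Wup}. So $|K|=t$.

Let $L$ be the light part. We have $|K\setminus L|\le m$, and therefore $|K\cap L|>t/2\ge\theta$. Moreover,
\[
w(L)\ge w(K)-2tm+|K\cap L|\,|L\setminus K|,\qquad |L|\le t+|L\setminus K|.
\]
Substituting these into the first inequality of~\eqref{eq:Wlow} yields
\[
\Phi(\cP)\ \ge\ \Phi(\cC_K)+9tm+\bigl(|K\cap L|-\theta\bigr)|L\setminus K|.
\]
By the minimality of $\cP$, we get $m=0$ and $L=K$. All other points $q_v$ are then at home, so $\cP=\cC_K$. Finally,~\eqref{eq:canon} forces $K=K^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
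We first allow partitions that divide blocks. The points of a block are at distance zero from each other and have identical distances to all other points. So a divided block can be gathered into the cheapest of the parts it meets, without raising the cost or the number of parts. Repeating this step produces a whole partition, and hence $\cC_{K^*}$ is optimal.

Suppose that some optimal partition is not whole. By Lemma~\ref{lem:whole}, gathering its blocks ends at $\cC_{K^*}$. The partition just before the last step is optimal too. Since $\cC_{K^*}$ still has $k$ parts, that partition arises from $\cC_{K^*}$ by moving some points of one block into other existing parts. The effects of these moves on the cost add up, and each is strictly positive by Lemma~\ref{lem:canonstable}. This is a contradiction. So $\cC_{K^*}$ is the unique optimum, and the instance is $\alpha$-min-sum stable.

To obtain a metric, let $Q$ be the least common denominator of the distances, and replace the zero distances between distinct points by $1/(2\alpha n^2Q)$. The triangle inequality is preserved. The strict inequalities expressing unique optimality and stability had slack at least $1/Q$, and each side increases by less than $1/Q$. So they all remain true.

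The optimum reveals $K^*$ and thus decides the Clique instance. The construction takes time polynomial in $h$ and $\alpha$, and
\[
\rho=\frac{a+b}t\le300\alpha^3,\qquad n=h(1+a+b)\le301\alpha^3h^2.
\]
This proves the first claim. For the second, take $\alpha=h^c$ with $c=\lceil2/\epsilon\rceil$. Then $n\le h^{3c+11}$, so $n^{1/3-\epsilon}\le h^{c+11/3-3c\epsilon}\le\alpha$.
\end{proof}

\section{Algorithmic consequences of stability}\label{sec:alg}

We now show that the size ratio of order $\alpha^3$ in the reduction is necessary. Throughout this section the instance is $\alpha$-min-sum stable with $\alpha\ge512$.

\subsection{Separation and density}

Our first lemma is a min-sum analogue of a standard estimate for center stability~\cite{ABS,BaL}.

\begin{lemma}\label{lem:basic}
Let $C$ and $C'$ be distinct clusters.
\begin{enumerate}
\item[(a)] If $p\in C$ and $q\in C'$, then $s(p)<2\max\{|C|,|C'|\}\,d(p,q)/\alpha$.
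\item[(b)] If $|C|\ge|C'|$, then $\Delta(C)<8\gap(C,C')/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stability and~\eqref{eq:tri} give $\alpha s(p)<|C'|d(p,q)+s(q)$ and $\alpha s(q)<|C|d(p,q)+s(p)$. Hence
\[
(\alpha-1)\max\{s(p),s(q)\}<\max\{|C|,|C'|\}\,d(p,q),
\]
which implies (a). For (b), let $p,p'\in C$ realize the diameter, and apply (a) to each of them and a point of $C'$ nearest to $C$. This gives
\[
|C|\Delta(C)\le s(p)+s(p')<\frac{4|C|}\alpha\bigl(\Delta(C)+\gap(C,C')\bigr),
\]
and (b) follows because $4/\alpha\le1/2$.
\end{proof}

We want to decide whether a point $x$ near a cluster $D$ belongs to $D$, given only a rough estimate $r$ of $\ad(x,D)$.

\begin{definition}
Let $D$ be a cluster with at least two points, let $x\in S$, and let $r>0$ be rational. The query $(x,r)$ is
\begin{itemize}
\item \textbf{inner} for $D$ if $x\in D$ and $r\le16\,\ad(x,D)$;
\item \textbf{outer} for $D$ if $x\notin D$ and $\ad(x,D)\le\min\{8r,\,64\Delta(D)\}$.
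\end{itemize}
A \textbf{test} is a polynomial time procedure that accepts or rejects each query. It is \textbf{correct for $D$} if it accepts all inner queries for $D$ and rejects all outer ones.
\end{definition}

Our tests inspect the small ball
\[
N(x,r)=\ball\bigl(x,\,2^{14}r/\alpha^2\bigr).
\]
The next lemma is the source of the exponent $1/3$.

\begin{lemma}\label{lem:density}
Let $D$ be a cluster of size $t\ge2$.
\begin{enumerate}
\item[(a)] If $(x,r)$ is inner for $D$, then every other cluster meeting $N(x,r)$ has more than $\alpha^3t/2^{19}$ points.
\item[(b)] If $(x,r)$ is outer for $D$ and $E$ is the cluster of $x$, then $|E|>t$ and $E\subseteq N(x,r)$. Also, every $y\in E$ satisfies $\alpha s(y)<d(y,D)\le2d(x,D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose a cluster $F\ne D$ meets $N(x,r)$. By Lemma~\ref{lem:basic}(a),
\[
tr/16\le s(x)<2^{15}\max\{t,|F|\}\,r/\alpha^3.
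\]
So $\max\{t,|F|\}>\alpha^3t/2^{19}$. The right side exceeds $t$, so the maximum is $|F|$.

For (b), write $z=\ad(x,D)$ and $\Delta=\Delta(D)$. Some point of $D$ is within $z$ of $x$, so $\gap(D,E)\le z\le64\Delta$. If $t\ge|E|$, Lemma~\ref{lem:basic}(b) would give $\Delta<512\Delta/\alpha\le\Delta$. Hence $|E|>t$, and the same lemma gives $\Delta(E)\le z$. By stability and~\eqref{eq:tri}, every $y\in E$ then has $\alpha s(y)<d(y,D)\le2tz=2d(x,D)$.

One endpoint $p$ of a diameter of $D$ has $s(p)\ge t\Delta/2$. Since $d(p,x)\le\Delta+z\le128\Delta$, Lemma~\ref{lem:basic}(a) gives $t\Delta/2<256|E|\Delta/\alpha$, that is, $|E|>\alpha t/512$. Consequently,
\[
\Delta(E)\le\frac{2\max_{y\in E}s(y)}{|E|}<\frac{4tz}{\alpha|E|}<\frac{2^{11}z}{\alpha^2}\le\frac{2^{14}r}{\alpha^2}.\qedhere
\]
\end{proof}

Call a cluster $D$ \textbf{regular} if $|D|\ge2$ and no cluster has more than $\alpha^3|D|/2^{19}$ points. For such a cluster, an inner query has $N(x,r)\subseteq D$, while an outer query has $|N(x,r)|>|D|$.

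\begin{corollary}\label{cor:test}
The test that accepts $(x,r)$ when $|N(x,r)|\le t$ is correct for every regular cluster of size $t$.
\end{corollary}

\subsection{Candidates and pivots}

\begin{lemma}\label{lem:list}
Given a test, we can compute in polynomial time a list of sets that includes every cluster for which the test is correct.
\end{lemma}

\begin{proof}
For each $c\in S$, each positive pairwise distance $\Delta$, and each $r_0=2^{-i}\Delta$ with $i$ an integer in $[0,\log_2n]$, list the set
\[
\{x\in\ball(c,\Delta):\ \text{the test accepts }(x,\,d(x,c)+r_0)\}.
\]
Suppose the test is correct for $D$. Take $\Delta=\Delta(D)$, and let $c$ minimize $s$ on $D$. Since $\Delta/n\le\ad(c,D)\le\Delta$, some choice of $r_0$ satisfies $\ad(c,D)\le r_0\le2\ad(c,D)$.

If $x\in D$, then $x\in\ball(c,\Delta)$, and~\eqref{eq:tri} gives $d(x,c)+r_0\le4\ad(x,D)$. So its query is inner. If $x\in\ball(c,\Delta)\setminus D$, then $\ad(x,D)\le d(x,c)+r_0\le2\Delta$, so its query is outer. The listed set is therefore $D$.
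\end{proof}

The listed sets may overlap, and we need more structure to select $k$ of them. Let $R_-$ be the largest power of $8$ below the minimum positive distance, and let $R_+$ be the least power of $8$ that is at least $\Delta(S)$. The \textbf{scales} are the powers of $8$ from $R_-$ to $R_+$. Their number is polynomial in the input length. A cluster $D$ \emph{has scale $R$} if $R/8<\Delta(D)\le R$. In that case:
\begin{enumerate}
\item[(S1)] Some $p\in D$ makes $(p,R)$ inner, since an endpoint of a diameter has $\ad(p,D)\ge\Delta(D)/2$.
\item[(S2)] Every $x\notin D$ within $6R$ of a point of $D$ makes $(x,R)$ outer, since $\ad(x,D)\le7R<56\Delta(D)$.
\end{enumerate}
A set is \emph{$6R$-separated} if all its pairwise distances exceed $6R$.

\begin{lemma}\label{lem:pivots}
For each scale $R$, we can compute in polynomial time a $6R$-separated set that meets every regular cluster of scale $R$.
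\end{lemma}

\begin{proof}
Order the points by increasing $|N(x,R)|$, breaking ties in a fixed way. Select each point $z$ that comes first within $\ball(z,6R)$. The selected set is $6R$-separated.

Let $D$ be regular of scale $R$, and let $z$ be its first point. By (S1) and Corollary~\ref{cor:test}, $|N(z,R)|\le|D|$. By (S2) and the same corollary, every $x\in\ball(z,6R)\setminus D$ has $|N(x,R)|>|D|$. So $z$ is selected.
\end{proof}

\subsection{Recovering the optimum}

The following lemma allows two separated sets at each scale. We use the second one in Section~\ref{sec:res}.

\begin{lemma}\label{lem:dp}
Suppose we are given a list $\cL$ of sets that includes every cluster with at least two points. Suppose that for each scale $R$ we are also given a set $Z_R$ of \textbf{pivots}, which is a union of two $6R$-separated sets and meets every cluster of scale $R$. Then an optimal clustering can be found in time polynomial in the input length and $|\cL|$.
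\end{lemma}

\begin{proof}
We define nested partitions of $S$ into \emph{cells}. The $R_-$-cells are the single points, and the only $R_+$-cell is $S$. For an intermediate scale $R$, start with the $(R/8)$-cells and, for each $z\in Z_R$ in turn, merge all current sets that meet $\ball(z,R)$. The resulting sets are the $R$-cells. The \emph{children} of an $R$-cell are the $(R/8)$-cells it contains. Cells have three properties.

\emph{Every cluster of diameter at most $R$ lies in an $R$-cell.} This is clear for singletons and for $R=R_+$. A cluster of scale $R'\le R$ contains a pivot $z\in Z_{R'}$, so it lies in $\ball(z,R')$ and hence in an $R'$-cell.

\emph{Every $R$-cell has diameter at most $8R$.} This is clear at the two extreme scales. At an intermediate scale, the children have diameter at most $R$ by induction. Call two pivots adjacent if their balls meet a common $(R/8)$-cell. Adjacent pivots are within $3R$ of each other. A path on three pivots would contain two from the same separated set at distance at most $6R$, which is impossible. So each connected component has at most two pivots. A cell that is not a single child arises from one component, and each of its points is within $2R$ of a pivot of that component. Its diameter is thus at most $7R$.

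\emph{At most one cluster of diameter greater than $R/8$ meets a given $R$-cell $X$.} Two such clusters would have gap at most $8R$. By Lemma~\ref{lem:basic}(b), one of them would have diameter less than $64R/\alpha\le R/8$. We denote this exceptional cluster, when it exists, by $D_X$.

Order the children of each cell. Let $\cF$ consist of the members of $\cL$ and all sets $Y$ and $Y\setminus D$, where $D\in\cL$ and $Y$ is a single point or a union of the first few children of a cell. Discard the empty set. The family $\cF$ has polynomial size. For $A\in\cF$ define $f(A,1)=w(A)$, and for $2\le j\le k$ define
\[
f(A,j)=\min\bigl\{f(A',j')+f(A\setminus A',j-j'):\ A'\subset A,\ \ A',A\setminus A'\in\cF,\ \ 1\le j'<j\bigr\},
\]
with $\min\emptyset=\infty$. This table can be computed in polynomial time. Each finite entry comes with a partition of $A$ into $j$ parts of that cost. It remains to show that $f(S,k)\le\Phi(\cC)$.

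Call a union $A$ of $j$ clusters \emph{solved} if it is empty, or if $A\in\cF$ and $f(A,j)$ is at most the total cost of those clusters. Single clusters are solved. A disjoint union of two solved sets is solved provided it is empty or belongs to $\cF$. Write $Y^\circ$ for the union of the clusters contained in $Y$. We prove by induction on the scale that $X^\circ$ is solved for every cell $X$. This is immediate for single points.

Let $X$ have children $X_1,X_2,\dots$, and put $Y_i=X_1\cup\dots\cup X_i$ and $Y_0=\emptyset$. Every cluster that meets $X$, other than $D_X$, lies in one child. Therefore the set $U=Y_{i-1}^\circ\cup X_i^\circ$ is either $Y_i$ or $Y_i\setminus D_X$. If $Y_{i-1}^\circ$ is solved, it follows that $U$ is solved. Now either $Y_i^\circ=U$, or $Y_i^\circ=Y_i$ is the disjoint union of $U$ and $D_X$. In both cases $Y_i^\circ$ is solved. Induction on $i$ shows that $X^\circ$ is solved. Taking $X=S$ finishes the proof.
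\end{proof}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial time algorithm that finds an optimal min-sum clustering of every $\alpha$-min-sum stable instance with $\alpha\ge512\rho^{1/3}$. In particular, $\alpha\ge512n^{1/3}$ suffices.
\end{theorem}

\begin{proof}
We have $\alpha\ge512$ and $\rho\le\alpha^3/2^{19}$, so every cluster with at least two points is regular. Apply Lemma~\ref{lem:list} to the tests of Corollary~\ref{cor:test} for $t=2,\dots,n$, and combine the lists. Compute pivots by Lemma~\ref{lem:pivots}, and apply Lemma~\ref{lem:dp}.
\end{proof}

\section{Perturbation resilience}\label{sec:res}

Stability constrains only the moves of individual points. Resilience also lets us remove a cluster in one place and create one elsewhere. We use this to get below the cube root.

\begin{theorem}\label{thm:res}
There is a deterministic polynomial time algorithm that finds the optimal min-sum clustering of every $\alpha$-perturbation resilient instance with $\alpha\ge512n^{1/4}$.
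\end{theorem}

Fix such an instance. It is $\alpha$-min-sum stable, so the lemmas of Section~\ref{sec:alg} apply. Put $M=\alpha^3/2^{19}$ and $\tau=n/M$. From $\alpha^4\ge2^{36}n$ and $\alpha\ge2^9$ we get
\begin{equation}\label{eq:params}
\alpha M\ge2^{17}n,\qquad \tau\le\alpha/2^{17}\le M/2.
\end{equation}
Call a cluster $D$ \textbf{small} if $2\le|D|<\tau$. Every other cluster with at least two points is regular, so our task is to find a test for the small clusters. By Lemma~\ref{lem:density}(a), only clusters with more than $M$ points can mislead the test of Corollary~\ref{cor:test}. We will locate those clusters approximately and discount their points.

\subsection{Locating the large clusters}

Let $\lambda$ be the power of $2$ with $\lambda/2<\max_{C\in\cC}d(C,C)\le\lambda$. There are polynomially many possible values, and for now we assume that $\lambda$ is known. Note that $\sum_{p\in C}s(p)=d(C,C)\le\lambda$ for every cluster $C$. Let $o(y)$ be the minimum of $d(y,F)$ over the clusters $F$ not containing $y$.

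\begin{lemma}\label{lem:dissolve}
Every cluster $E$ satisfies $\sum_{y\in E}o(y)>\alpha\lambda/8$.
\end{lemma}

\begin{proof}
Choose a cluster $C$ with $d(C,C)>\lambda/2$. If $E=C$, the claim follows from stability. Otherwise, since $w(C)>\lambda/4$ and a random cut separates each pair with probability $1/2$, we can split $C$ into two parts $C',C''$ with $d(C',C'')>\lambda/8$.

Multiply all distances within clusters by $\alpha$. Form a new partition by splitting $C$ and sending each $y\in E$ to a cluster attaining $o(y)$, using $C'$ in place of $C$. This partition has $k$ parts. It separates pairs of perturbed cost more than $\alpha\lambda/8$, and the pairs it newly joins cost at most $\sum_{y\in E}o(y)$. The claim follows because $\cC$ remains optimal.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $E,F$ be distinct clusters with $|E|\le|F|$. Then $\gap(E,F)>32\lambda/|F|^2$. If either cluster has size $m\ge M/2$, then also $\gap(E,F)>2^{12}\lambda/m^2$.
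\end{lemma}

\begin{proof}
Let $p\in E$ and $q\in F$ realize the gap. By Lemma~\ref{lem:dissolve}, the triangle inequality, and Lemma~\ref{lem:basic}(a),
\[
\frac{\alpha\lambda}8<d(E,F)\le|E||F|\,d(p,q)+|F|s(p)+|E|s(q)\le\Bigl(|E||F|+\frac{4|F|^2}\alpha\Bigr)d(p,q).
\]
The factor in parentheses is at most $2|F|^2$, which proves the first claim. For the second, $\alpha m\ge2^{16}n$ by~\eqref{eq:params}, so the factor is at most $2mn$. Hence $d(p,q)>\alpha\lambda/(16mn)\ge2^{12}\lambda/m^2$.
\end{proof}

For $c\in S$, let $u(c)$ be the largest positive integer $u$ with $|\ball(c,\lambda/u^2)|\ge u$. Call $c$ a \textbf{marker} if $u(c)\ge M/2$ and $u(c')\le u(c)$ for all $c'\in\ball(c,3\lambda/u(c)^2)$. The markers can be computed in polynomial time.

\begin{lemma}\label{lem:markers}
Every cluster with at least $M$ points contains a marker. If $c$ is a marker in a cluster $F$, then $u(c)\le|F|\le2u(c)$ and $s(c)\le13\lambda/|F|$.
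\end{lemma}

\begin{proof}
For each cluster $F$, let $c_F$ minimize $s$ on $F$, so that $s(c_F)\le\lambda/|F|$. With $u=\lceil|F|/2\rceil$, fewer than $u$ points of $F$ can be farther than $\lambda/u^2$ from $c_F$. At least $|F|-u+1\ge u$ points remain, so $u(c_F)\ge|F|/2$.

Suppose $|F|\ge M$, and let $c$ maximize $u(\cdot)$ on $F$. Then $u(c)\ge|F|/2\ge M/2$. The ball $\ball(c,3\lambda/u(c)^2)$ has radius at most $12\lambda/|F|^2$, so it lies in $F$ by Lemma~\ref{lem:gap}. Thus $c$ is a marker.

Now let $c$ be any marker, let $F$ be its cluster, and write $u=u(c)$ and $r=\lambda/u^2$. Suppose $\ball(c,r)$ meets a cluster $F'\ne F$. Let $E$ be the larger of $F$ and $F'$, breaking a tie arbitrarily. Since $\gap(F,F')\le r$, Lemma~\ref{lem:gap} gives $|E|>2u$, and Lemma~\ref{lem:basic}(b) gives $\Delta(E)\le r$. Then $c_E\in\ball(c,2r)$ and $u(c_E)>u$, contradicting that $c$ is a marker.

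Hence $\ball(c,r)\subseteq F$. In particular $|F|\ge u$, and some point $y$ of this ball has $s(y)\le\lambda/u$. By~\eqref{eq:tri}, $d(y,c_F)\le2\lambda/(u|F|)\le2r$. So $c_F\in\ball(c,3r)$, which gives $u\ge u(c_F)\ge|F|/2$. Finally, $s(c)\le3r|F|+s(c_F)\le13\lambda/|F|$.
\end{proof}

\subsection{A test for the small clusters}

Let $g(y)$ be the minimum of $u(c)\,d(y,c)$ over all markers $c$, or $\infty$ if there are none. Call a cluster \emph{marked} if it contains a marker.

If $F$ is a cluster with a marker $c$, then Lemma~\ref{lem:markers} and~\eqref{eq:tri} give
\begin{equation}\label{eq:marked}
g(y)\le s(y)+s(c)\quad\text{for }y\in F,\qquad\text{and so}\qquad\sum_{y\in F}g(y)\le14\lambda.
\end{equation}
For $y\notin F$, Lemma~\ref{lem:basic}(a) gives $s(c)<2n\,d(y,c)/\alpha$. This is at most $|F|\,d(y,c)$, by~\eqref{eq:params} and $|F|\ge M/2$. Then $o(y)\le d(y,F)\le2|F|\,d(y,c)\le4u(c)\,d(y,c)$. It follows that
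\begin{equation}\label{eq:unmarked}
g(y)\ge o(y)/4\quad\text{for every $y$ in an unmarked cluster.}
\end{equation}

\begin{lemma}\label{lem:smalltest}
The following test is correct for every small cluster: accept $(x,r)$ if and only if
\[
g(x)>r\qquad\text{and}\qquad\sum_{y\in N(x,r)}\min\{g(y),\lambda\}\le15\tau\lambda.
\]
\end{lemma}

\begin{proof}
Let $D$ be small. It is unmarked, because $|D|<\tau\le M/2$.

Suppose $(x,r)$ is inner. By~\eqref{eq:unmarked} and stability, $g(x)>\alpha s(x)/4\ge\alpha r/64>r$. The points of $D$ contribute at most $\tau\lambda$ to the sum. By Lemma~\ref{lem:density}(a), all other points of $N(x,r)$ lie in clusters with more than $M$ points. There are at most $\tau$ such clusters. Each is marked and contributes at most $14\lambda$, by~\eqref{eq:marked}. So the test accepts.

Suppose $(x,r)$ is outer, and let $E$ be the cluster of $x$. If $E$ is marked, then~\eqref{eq:marked} and Lemma~\ref{lem:density}(b) give
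\[
g(x)<4d(x,D)/\alpha\le32\tau r/\alpha\le r,
\]
and the test rejects. If $E$ is unmarked, we use the same lemma to see that $E\subseteq N(x,r)$ and that every $y\in E$ has
\[
o(y)\le d(y,D)\le2d(x,D)\le128|D|\Delta(D)\le128\lambda.
\]
The last step applies~\eqref{eq:tri} to the endpoints of a diameter of $D$. Together with~\eqref{eq:unmarked}, this gives $\min\{g(y),\lambda\}\ge o(y)/128$ on $E$. By Lemma~\ref{lem:dissolve} and~\eqref{eq:params}, the sum exceeds $\alpha\lambda/2^{10}\ge128\tau\lambda$. So the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Apply Lemma~\ref{lem:list} to the tests of Corollary~\ref{cor:test} and Lemma~\ref{lem:smalltest}. The combined list includes every cluster with at least two points.

For each scale $R$, Lemma~\ref{lem:pivots} supplies pivots for the regular clusters. For the small ones, choose a maximal $6R$-separated subset of the points $x$ for which the test of Lemma~\ref{lem:smalltest} accepts $(x,R)$. If $D$ is small and has scale $R$, then by (S1) some chosen point is within $6R$ of a point of $D$. By (S2), that chosen point belongs to $D$. Lemma~\ref{lem:dp} now yields the optimum.

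We run this procedure for every possible $\lambda$. Each run takes polynomial time and returns either a partition into $k$ parts or nothing. We output the cheapest partition found.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:res} together separate the two assumptions. The instances too small to satisfy $n^\gamma\ge512n^{1/4}$ have bounded size and can be solved by exhaustive search.

\begin{corollary}\label{cor:sep}
For every fixed $\gamma$ with $1/4<\gamma<1/3$, min-sum clustering is solvable in polynomial time on $n^\gamma$-perturbation resilient instances and is NP-hard on $n^\gamma$-min-sum stable instances.
\end{corollary}

\section{Discussion}

The two objectives for which Ben-David and Reyzin proved the same lower bound turn out to behave very differently. The stability threshold for $k$-median is $2$. For min-sum it is $\Theta(\rho^{1/3})$, so no constant amount of stability makes the problem tractable unless $\mathrm{P}=\mathrm{NP}$.

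We leave two questions open. The first is the exact constant in the threshold, even when all clusters have the same size. The second is whether some constant amount of perturbation resilience suffices for arbitrary cluster sizes. Our lower bound does not apply to resilience, and we have no reason to think that the exponent $1/4$ in Theorem~\ref{thm:res} is optimal.

\begin{thebibliography}{99}

\bibitem{AMM} H.~Angelidakis, K.~Makarychev, and Y.~Makarychev. Algorithms for stable and perturbation-resilient problems. In \emph{STOC}, 2017.

\bibitem{ABS2} P.~Awasthi, A.~Blum, and O.~Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. In \emph{FOCS}, 2010.

\bibitem{ABS} P.~Awasthi, A.~Blum, and O.~Sheffet. Center-based clustering under perturbation stability. \emph{Information Processing Letters}, 112:49--54, 2012.

\bibitem{BHW} M.-F.~Balcan, N.~Haghtalab, and C.~White. $k$-center clustering under perturbation resilience. In \emph{ICALP}, 2016. arXiv:1505.03924.

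\bibitem{BaL} M.-F.~Balcan and Y.~Liang. Clustering under perturbation resilience. \emph{SIAM Journal on Computing}, 2016. arXiv:1112.0826.

\bibitem{BR} S.~Ben-David and L.~Reyzin. Data stability in clustering: A closer look. \emph{Theoretical Computer Science}, 2014. arXiv:1107.2379.

\bibitem{BDLS} Y.~Bilu, A.~Daniely, N.~Linial, and M.~Saks. On the practically interesting instances of MAXCUT. In \emph{STACS}, 2013.

\bibitem{BL} Y.~Bilu and N.~Linial. Are stable instances easy? In \emph{Innovations in Computer Science}, 2010.

\bibitem{MM} K.~Makarychev and Y.~Makarychev. Metric perturbation resilience. arXiv:1607.06442, 2016.

\bibitem{MMV} K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan. Bilu--Linial stable instances of Max Cut and Minimum Multiway Cut. In \emph{SODA}, 2014.

\bibitem{MP} R.~R.~Mettu and C.~G.~Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32(3):816--832, 2003.

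\bibitem{RR} S.~Ravichandran and L.~Reyzin. Exact sum-of-radii clustering under any constant stability. arXiv:2611.03547, 2026.

\end{thebibliography}

\end{document}
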